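# A square-root lower bound for black-box active set methods in bound constrained quadratic minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study algorithms that minimize a strictly convex quadratic on a box and use the Hessian only through matrix-vector products and exact minimizations within faces. The faces and the right-hand sides may be chosen by any rule, randomized or not, with unlimited storage and arithmetic. We give a distribution of problems with $n$ variables on which every such algorithm needs order $\sqrt n$ of these operations to obtain a fixed fraction of the optimal decrease. The Hessians are ill conditioned: our bound on their condition number is $\exp(O(\sqrt n\ln n))$. The same lower bound holds for a Gaussian linear program accessed only through basic solves. On a variant of the quadratic problems, order $\sqrt n/\ln n$ operations are necessary and $O(\sqrt n)$ are sufficient, whereas one solve with the Hessian plus the identity yields almost all the decrease.

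**Key words.** Quadratic programming, active set methods, oracle complexity, randomized algorithms, random matrices.

**AMS subject classifications.** 90C20, 90C60, 65K05, 60B20

## 1 Introduction

Large quadratic problems with bounds on the variables are often solved by reducing them to unconstrained problems, one for each visited face of the box. See [9, 10, 12]. Bielschowsky, Friedlander, Gomes, Martínez and Raydan [3] gave this idea a very flexible form. Their algorithm uses Cholesky factorizations, conjugate gradients or gradient methods with retards according to the current face, and two parameters decide when the face is abandoned. They compared these choices experimentally and proposed to look for strategies that vary with the iteration.

Here we ask how much can be gained from the best possible choices. We charge one unit for a product by the Hessian $H$ and one unit for an exact minimization within a face of any dimension. Both operations will be called *face solves*. Everything else is free, and the algorithm may use random numbers.

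The closest published lower bounds that we know are the following:

(a) For algorithms that only multiply by $H$, lower bounds that allow randomization were proved in [4, 7, 16]. The problems are unconstrained, so one face solve finishes them.

(b) Exponential examples are known for Wolfe's method and the Lawson-Hanson algorithm under particular pivot rules [6, 8]. They do not restrict an algorithm that may jump to any face.

(c) Schurr and Szabó [15] proved a lower bound for deterministic algorithms on unique sink orientations, an abstraction of the search for the optimal face. In that model only signs are observed, and the hard instances need not come from quadratics.

We prove the following results.

(1) There is a distribution of strictly convex problems on $[0,1]^n$ on which every algorithm based on face solves needs order $\sqrt n$ of them to obtain a fixed fraction of the optimal decrease from the origin. If each solve may also regularize $r$ variables, order $n/(\sqrt n+r)$ solves are needed. The condition numbers are at most $\exp(O(\sqrt n\ln n))$. For polynomially bounded condition numbers our construction gives no growing bound.

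(2) Order $\sqrt n$ basic solves are needed to obtain a fixed fraction of the optimal value of a linear program with a Gaussian constraint matrix, if the matrix is accessed in no other way.

(3) On a variant of the distribution in (1), order $\sqrt n/\ln n$ face solves are necessary and $O(\sqrt n)$ are sufficient. On the same problems, one solve with $H+I$ obtains the fraction $1-o(1)$ of the optimal decrease. These statements hold with probability tending to one.

By (3), the cost comes from the decomposition into faces itself. Our problems ask for a vector of a random subspace that makes a bounded angle, less than a right angle, with $(1,\ldots,1)^T$. A face solve reaches this subspace through a nearly square random system, and its answer is dominated by the small singular values of that system. We show that $T$ earlier solves can remove only about $T$ dimensions of this effect.

Section 2 describes the algorithms and the test problems. Section 3 contains the main estimate. The lower bounds are deduced in Section 4 and the upper bounds are proved in Section 5. Section 6 gives conclusions.

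## 2 Model algorithm and test problems

Our problem is

$$\text{Minimize } \Psi(x)=\tfrac12x^THx+b^Tx\quad\text{subject to } x\in\Omega=[0,1]^n, \tag{2.1}$$

where $H$ is symmetric and positive definite. Its optimal value is $\Psi^*$. We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf 1=(1,\ldots,1)^T$, and $\Pi_V$ for the orthogonal projector on a subspace $V$.

A *solve* is specified by a diagonal matrix $\Theta$ with entries in $[0,1]$ and a vector $h$. It returns $x$ and $Hx$, where

$$\Theta x+(I-\Theta)Hx=h. \tag{2.2}$$

This system is nonsingular, since $h=0$ implies $x_i(Hx)_i\le0$ for all $i$.

Variable $i$ is *fixed* if $\Theta_{ii}=1$, *free* if $\Theta_{ii}=0$, and *regularized* otherwise. A *face solve* has no regularized variables. It minimizes a quadratic with Hessian $H$ over the free variables, for any linear term and any values of the fixed variables. The case $\Theta=I$ is a product by $H$.

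**Algorithm 2.1 (Model Algorithm)**

Let the integers $T\ge1$ and $r\ge0$ be given. Each choice below is an arbitrary Borel function of the earlier answers and of a random seed independent of $H$.

**Step 1:** For $t=1,\ldots,T$, choose a solve with at most $r$ regularized variables and receive its answer.

**Step 2:** Choose an output $\hat x\in\Omega$.

With $r=0$, this includes the algorithms of [3] for all choices of their parameters and all three families of inner solvers. A Cholesky step is one face solve. An iterative step, a step along the chopped gradient and a trial point of a projected search each require a bounded number of products. The model excludes any other use of the entries of $H$ or of its factors.

We now define the test problems. Let $n,m,s$ be positive integers with $m\le n/4$. Let $A\in\mathbb R^{m\times n}$ have independent standard normal entries, and put

$$D=\operatorname{diag}(\omega_1,\ldots,\omega_n),\qquad \omega_i=n^{3\lceil i/s\rceil}.$$

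Problem $\mathcal P(n,m,s)$ is (2.1) with

$$b=-\mathbf 1,\qquad H=H_1+D^{-1},\qquad H_1=A^T(AD^{-1}A^T)^{-1}A. \tag{2.3}$$

The algorithm knows everything except $A$. We always discard the null event on which some $m\times m$ minor of $A$ vanishes. Since

$$x^TH_1x=\min\{(x-z)^TD(x-z)\mid Az=0\}, \tag{2.4}$$

we have $D^{-1}\preceq H\preceq D+D^{-1}$. Therefore

$$\operatorname{cond}(H)\le2n^{6\lceil n/s\rceil}. \tag{2.5}$$

Also $\Psi^*<\Psi(0)=0$. Thus $\Psi(\hat x)/\Psi^*\le1$ is the fraction of the optimal decrease obtained by $\hat x$.

We will use the standard bound (see [5])

$$\Pr(\|A\|>3\sqrt n)\le e^{-n/2}. \tag{2.6}$$

## 3 Weighted systems with a Gaussian matrix

In this section we study calls that act directly on $A$. A *call* is specified by weights $\mu\in[0,\infty]^n$ and vectors $v\in\mathbb R^n$, $u\in\mathbb R^m$. Put $Q=\operatorname{diag}(1/(1+\mu_i))$ and $P=I-Q$. The answer is $(z,\lambda,Az,A^T\lambda)$, where

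$$K(A)\begin{pmatrix}z\\ \lambda\end{pmatrix}=\begin{pmatrix}v\\ u\end{pmatrix},\qquad K(A)=\begin{pmatrix}P&QA^T\\ A&0\end{pmatrix}. \tag{3.1}$$

Let $q\ge1$ be an integer. We say that the weights are *$q$-separated* if at most $m$ of them vanish, at least $m$ are finite, and their nondecreasing rearrangement satisfies

$$\mu_{(i+q)}\ge n^2\mu_{(i)}\qquad(1\le i\le n-q). \tag{3.2}$$

For such weights $K(A)$ is nonsingular. Indeed, a solution of the homogeneous system has $z_i(A^T\lambda)_i\le0$ for all $i$, and these products add up to zero. Hence $z_i=0$ when $\mu_i>0$, and $(A^T\lambda)_i=0$ when $\mu_i<\infty$. Since any $m$ columns of $A$ are independent, $z=0$ and $\lambda=0$.

A *$(T,q)$-strategy* makes $T$ calls with $q$-separated weights, chosen as in Algorithm 2.1. Its *history* is the list of answers received so far. The strategy is *smooth* if each call is a deterministic function of the history, except that independent Gaussian noise with positive definite covariance is added to $(v,u)$. We treat smooth strategies first and remove the noise at the end.

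After $t$ calls, we write $K_i$ for the matrix of call $i$, and

$$u_i=Az_i,\qquad g_i=A^T\lambda_i,\qquad Z=\operatorname{span}\{z_1,\ldots,z_t\},\qquad \Lambda=\operatorname{span}\{\lambda_1,\ldots,\lambda_t\}.$$

Throughout the section,

$$d=\lceil10(T+q+\ln n)\rceil.$$

After matrix-vector products, the unexplored block of a Gaussian matrix is still Gaussian. This is the idea behind [4]. After solves, a determinant appears in the density, as in the Kac-Rice formula [2].

**Lemma 3.1** *Given the history of $t$ calls of a smooth strategy, $A$ has density proportional to*

$$\exp(-\|A\|_F^2/2)\prod_{i=1}^t|\det K_i(A)| \tag{3.3}$$

*on the affine manifold $\{A\mid Az_i=u_i,\ A^T\lambda_i=g_i,\ i\le t\}$.*

**Proof.** The case $t=0$ is clear. Fix the first $t-1$ answers and let $p$ be the conditional density of $A$. The next right-hand side is conditionally independent of $A$ and has a density $\psi$. By the linear change of variables (3.1), the joint density of $A$ and $w=(z_t,\lambda_t)$ is

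$$p(A)\,\psi(K_t(A)w)\,|\det K_t(A)|.$$

For fixed $w$, the pair $(Az_t,A^T\lambda_t)$ is a linear function of $A$, and it determines $K_t(A)w$. Conditioning on $w$ and on this pair therefore restricts the density to an affine manifold on which the factor $\psi$ is constant. $\Box$

The determinants have high degree in $A$, but low degree in any single row or column. The next lemma exploits this fact.

**Lemma 3.2** *Fix the history of $t<T$ calls of a smooth strategy and a unit vector $f\in Z^\perp$. Put $\gamma=\Pi_{\Lambda^\perp}Af$. Let $N\subset\Lambda^\perp$ be a subspace of fixed dimension $k\ge d$ that is a Borel function of $A-\gamma f^T$. Then, with conditional probability at least $1-2n^{-4}$,*

$$k/16\le\|\Pi_NAf\|^2\le4k. \tag{3.4}$$

*The same holds for $A^T$, with the roles of $Z$ and $\Lambda$ interchanged.*

**Proof.** Condition also on $A-\gamma f^T$, which fixes $N$. By Lemma 3.1, the density of $\gamma$ on $\Lambda^\perp$ is proportional to $e^{-\|\gamma\|^2/2}|J(\gamma)|$, where $J$ is the product of the determinants. The vector $\gamma$ enters each $K_i$ linearly, through a matrix of rank at most two. So $J$ is a polynomial of degree at most $2T$, and it is almost surely nonzero.

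Let $\|J\|_p$ denote the $L^p$ norm for the standard Gaussian measure. Hypercontractivity [11, Theorem 5.10] gives $\|J\|_4\le3^{T}\|J\|_2$. Together with Hölder's inequality $\|J\|_2\le\|J\|_1^{1/3}\|J\|_4^{2/3}$, this gives $\|J\|_2\le9^T\|J\|_1$. By the Cauchy-Schwarz inequality, an event of Gaussian measure $\varepsilon$ has conditional probability at most $9^T\sqrt\varepsilon$.

Under the Gaussian measure, $\|\Pi_N\gamma\|^2$ is chi-squared with $k$ degrees of freedom. Chernoff's bounds show that (3.4) fails with measure at most $2e^{-0.8k}$. Finally, $9^T\sqrt2\,e^{-0.4d}\le2n^{-4}$. The proof for $A^T$ is identical. $\Box$

We now show that the new part of an answer is almost orthogonal to any prescribed direction. In the second half of the proof we use projections that annihilate all but a few columns, a device employed by Rudelson and Vershynin [14] to prove delocalization of eigenvectors.

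**Lemma 3.3** *Assume that $m\ge100d$. Fix the history of $t<T$ calls of a smooth strategy, the next call $(\mu,v,u)$, and a unit vector $e\in Z^\perp$. Let $(z,\lambda)$ solve (3.1) and put $z'=\Pi_{Z^\perp}z$. Then, with conditional probability at least $1-2n^{-3}$, either $\|A\|>3\sqrt n$ or*

$$|e^Tz'|\le81\sqrt{d/m}\ \|z'\|. \tag{3.5}$$

**Proof.** The noise in the next call is independent of $A$, so Lemma 3.2 remains applicable. We will apply it at most $3m\le n$ times. It suffices to prove (3.5) when all the resulting inequalities hold and $\|A\|\le3\sqrt n$.

Put $\lambda'=\Pi_{\Lambda^\perp}\lambda$. By (3.1),

$$Az'\in U,\qquad Pz'+QA^T\lambda'\in E, \tag{3.6}$$

where

$$U=\operatorname{span}\{u,\ u_i\mid i\le t\},\qquad E=\operatorname{span}\{v,\ Pz_i,\ Qg_i\mid i\le t\}.$$

These subspaces are fixed, with $\dim U\le T$ and $\dim E\le2T$.

(a) We first prove that $z'$ is close to a fixed subspace of dimension at most $m+2d$.

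Order the variables so that $\mu_1\le\cdots\le\mu_n$. Put $p=m+d+3T$, $\alpha=\mu_p$ and $\beta=\mu_{p+q}$. Then $\beta>0$ and $\beta\ge n^2\alpha$. Let $E_-$ consist of the vectors of $E^\perp$ supported on $\{1,\ldots,p\}$, and let $E_+$ consist of those supported on $\{p+q,\ldots,n\}$. By (3.6),

$$(Py)^Tz'=-(Qy)^TA^T\lambda'\qquad\text{for all } y\in E^\perp. \tag{3.7}$$

Put $W=PE_+$. Since $P$ is injective on $E_+$,

$$\dim W^\perp\le p+q+2T\le m+2d.$$

We claim that

$$\|\Pi_Wz'\|\le2\|z'\|/n. \tag{3.8}$$

For $y\in E_+$ we have $\|Qy\|\le\|Py\|/\beta$. So (3.7) gives

$$\|\Pi_Wz'\|\le3\sqrt n\,\|\lambda'\|/\beta. \tag{3.9}$$

This proves the claim if $\beta=\infty$.

Suppose that $\beta<\infty$. Then $Q$ is injective on $E_-$, and $W'=QE_-\cap Z^\perp$ has dimension at least $p-3T=m+d$. For $y\in E_-$ we have $\|Py\|\le\alpha\|Qy\|$. So (3.7) gives

$$\|\Pi_{W'}A^T\lambda'\|\le\alpha\|z'\|.$$

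Let $\{f_i\}$ be an orthonormal basis of $\Lambda^\perp$ and put $\rho_i=\Pi_{W'}A^Tf_i$. For each $i$, choose a $d$-dimensional subspace of $W'$ orthogonal to all $\rho_j$ with $j\ne i$, as a function of these vectors. Lemma 3.2, applied to $A^T$, shows that the distance from $\rho_i$ to their span is at least $\sqrt d/4\ge1$. Therefore

$$\|\lambda'\|\le\sqrt m\,\max_i|f_i^T\lambda'|\le\sqrt m\,\Big\|\sum_i(f_i^T\lambda')\rho_i\Big\|\le\sqrt m\,\alpha\|z'\|.$$

Substituting in (3.9), and using $m\le n/4$, we obtain (3.8).

(b) Let $X=(Z+\operatorname{span}\{e\})^\perp$. Choose a fixed subspace $V\subset X$ of dimension $m+2d$ that contains $\Pi_XW^\perp$. Put $\theta=e^Tz'$, $y=\Pi_X\Pi_{W^\perp}z'$ and $w=\Pi_X\Pi_Wz'$. Then

$$z'=\theta e+y+w,\qquad y\in V,\quad\|y\|\le\|z'\|,\quad\|w\|\le2\|z'\|/n. \tag{3.10}$$

Let $\ell=\lfloor m/(5d)\rfloor\ge m/(10d)$, and fix mutually orthogonal subspaces $V_1,\ldots,V_\ell$ of $V$, each of dimension $5d$.

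The subspace $(\Lambda+U)^\perp$ has dimension at least $m-d$, while $A(V\cap V_j^\perp)$ has dimension at most $m-3d$. Hence we can choose a subspace $N_j\subset(\Lambda+U)^\perp$ of dimension $2d$, orthogonal to $A(V\cap V_j^\perp)$ and depending only on the restriction of $A$ to $V\cap V_j^\perp$.

Applying Lemma 3.2 to each vector of an orthonormal basis of $V_j$, we obtain

$$\|\Pi_{N_j}A\Pi_{V_j}\|_F^2\le5d\cdot8d=40d^2.$$

Remove from $N_j$ the left singular vectors associated with the $d$ largest singular values of this map. This leaves a subspace $N_j'\subset N_j$ of dimension $d$ such that

$$\|\Pi_{N_j'}A\Pi_{V_j}\|\le\sqrt{40d}.$$

The subspace $N_j'$ depends only on the restriction of $A$ to $V$, and $e\perp V$. So Lemma 3.2 also gives

$$\|\Pi_{N_j'}Ae\|\ge\sqrt d/4.$$

By (3.6), $\Pi_{N_j'}Az'=0$. Using (3.10), we conclude that, for every $j$,

$$|\theta|\sqrt d/4\le\sqrt{40d}\,\|\Pi_{V_j}y\|+6\|z'\|/\sqrt n.$$

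For some $j$ we have $\|\Pi_{V_j}y\|^2\le\|z'\|^2/\ell$. Thus

$$|\theta|\le\big(80\sqrt{d/m}+24/\sqrt{nd}\big)\|z'\|,$$

which implies (3.5), because $d\ge20$ and $n\ge4m$. $\Box$

The main estimate follows by adding up the contributions of the calls.

**Theorem 3.1** *Let $a\in\mathbb R^n$ be a fixed unit vector. For every $(T,q)$-strategy, with probability at least $1-n^{-2}$,*

$$(a^Tz_T)^2\le10^5\,\frac{T(T+q+\ln n)}{m}\,\|z_T\|^2. \tag{3.11}$$

**Proof.** Observe that $d\le11(T+q+\ln n)$. If $m<100d$, the coefficient in (3.11) exceeds one. So we assume that $m\ge100d$.

Suppose first that the strategy is smooth. A call with $z'\ne0$ increases $\|\Pi_Za\|^2$ by $(a^Tz')^2/\|z'\|^2$, and a call with $z'=0$ leaves it unchanged. Apply Lemma 3.3 with $e$ parallel to $\Pi_{Z^\perp}a$, whenever this vector is nonzero. By (2.6), all $T$ increments are at most $81^2d/m$, except with probability

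$$2Tn^{-3}+e^{-n/2}\le n^{-2}.$$

Since $z_T$ belongs to the final subspace $Z$, (3.11) follows.

Now consider an arbitrary strategy. By conditioning on the seed, we may assume that it is deterministic. Let $\mathcal H_t(A)$ be its history after $t$ calls, and let $\phi_t$ be the Borel map from histories to the next triple $(P,v,u)$.

Fix $\varepsilon>0$. By Lusin's theorem there are compact sets $\mathcal C_t$ such that the restriction of $\phi_t$ to $\mathcal C_t$ is continuous and the event

$$\mathcal G=\{\mathcal H_t(A)\in\mathcal C_t\text{ for all }t<T\}$$

has probability at least $1-\varepsilon$.

For $\tau>0$ we define a smooth strategy. It applies $\phi_t$ to a point of $\mathcal C_t$ nearest to its own history, selected measurably, and adds $\tau$ times a standard Gaussian vector to the right-hand side. Its weights are values of $\phi_t$, so they are $q$-separated.

On $\mathcal G$, for fixed Gaussian vectors, its histories converge to $\mathcal H_t(A)$ as $\tau\to0$. This follows by induction on $t$. The nearest points converge to $\mathcal H_t(A)$, hence the calls converge, and the solution of a nonsingular system depends continuously on its data.

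The failure of (3.11) is an open condition on $z_T$. By Fatou's lemma, it has probability at most $n^{-2}+\varepsilon$ for the original strategy. Since $\varepsilon$ is arbitrary, the proof is complete. $\Box$

## 4 The cost of minimizing within the faces

We return to $\mathcal P(n,m,s)$. The matrix $D$ was chosen so that every face produces separated weights.

**Lemma 4.1** *A solve with at most $r$ regularized variables can be answered using one call with $(s+r)$-separated weights and $u=0$. The two answers satisfy*

$$(x-z)^TD(x-z)=x^TH_1x. \tag{4.1}$$

**Proof.** Let $Az=0$ and $g=A^T\lambda$, and put $x=z+D^{-1}g$. By (2.3), $H_1x=g$. This gives (4.1) and

$$Hx=D^{-1}z+(I+D^{-2})g.$$

Hence equation $i$ of (2.2) reads

$$\big[\Theta_{ii}+(1-\Theta_{ii})\omega_i^{-1}\big]z_i+\big[\Theta_{ii}\omega_i^{-1}+(1-\Theta_{ii})(1+\omega_i^{-2})\big]g_i=h_i.$$

Both coefficients are positive and known. Dividing by their sum, we obtain (3.1), where $\mu_i$ is their ratio.

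A fixed variable has $\mu_i=\omega_i$, and a free variable has $\mu_i=1/(\omega_i+\omega_i^{-1})$. Distinct numbers of these two forms differ by a factor of at least $n^2$, and each occurs for at most $s$ variables. Therefore an interval $[\alpha,n^2\alpha)$ contains at most $s+r$ weights, which gives (3.2). $\Box$

Next we show that the optimal decrease is of order $n$.

**Lemma 4.2** *With probability at least $1-e^{-n/20}$, there exists $z\in\Omega$ such that $Az=0$ and $\mathbf 1^Tz\ge n/100$. In that case $\Psi^*\le-n/200$.*

**Proof.** By linear programming duality,

$$\max\{\mathbf 1^Tz\mid z\in\Omega,\ Az=0\}=\min_\lambda\sum_{i=1}^n\max\{0,\,1-(A^T\lambda)_i\}.$$

If this value is less than $n/100$, then some $k=n-\lfloor n/100\rfloor$ columns of $A$ lie in a common open half-space bounded by a hyperplane through the origin.

By Wendel's theorem [17], for a given set of $k$ columns this has probability

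$$2^{1-k}\sum_{i<m}\binom{k-1}{i}\le e^{-2(0.245n)^2/n}\le e^{-0.12n},$$

where we used Hoeffding's inequality and $m\le n/4$. There are at most $(100e)^{n/100}\le e^{0.06n}$ such sets, and the first assertion follows.

Finally, $\Psi(z)=\frac12z^TD^{-1}z-\mathbf 1^Tz\le-\frac12\mathbf 1^Tz$. $\Box$

We can now prove the main result.

**Theorem 4.1** *There is an absolute constant $C$ such that every instance of Algorithm 2.1, applied to $\mathcal P(n,m,s)$, satisfies*

$$\frac{\Psi(\hat x)}{\Psi^*}\le C\,\frac{T(T+s+r+\ln n)}{m} \tag{4.2}$$

*with probability at least $1-1/n$ over $A$ and the seed.*

**Proof.** Append the product $H\hat x$ to the algorithm. By Lemma 4.1 we obtain a $(T+1,s+r)$-strategy. Let $z$ be given by its last answer, and put

$$\chi=10^5(T+1)(T+1+s+r+\ln n)/m.$$

By Theorem 3.1 and Lemma 4.2, except with probability $n^{-2}+e^{-n/20}$,

$$|\mathbf 1^Tz|\le\sqrt{\chi n}\,\|z\|,\qquad\Psi^*\le-n/200. \tag{4.3}$$

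The exceptional probability is at most $1/n$ for large $n$. For bounded $n$, (4.2) holds trivially if $C$ is large enough.

Assume (4.3). We may also assume that $\Psi(\hat x)<0$. Put $\sigma=\mathbf 1^T\hat x>0$. Then $\hat x^TH\hat x<2\sigma$, and (4.1) gives $\|\hat x-z\|^2\le2\sigma/n^3$. Since $\hat x\in\Omega$, we have $\|\hat x\|^2\le\sigma$, and so $\|z\|\le2\sqrt\sigma$. Therefore

$$\sigma=\mathbf 1^Tz+\mathbf 1^T(\hat x-z)\le2\sqrt{\chi n\sigma}+\sqrt{2\sigma}/n\le3\sqrt{\chi n\sigma}.$$

It follows that $-\Psi(\hat x)\le\sigma\le9\chi n\le1800\chi\,|\Psi^*|$, which implies (4.2). $\Box$

Substituting in (4.2) and (2.5), we obtain the following result.

**Corollary 4.1** *For every $\varphi\in(0,1)$ there is $c>0$ with the following property. Let $n\ge4$, $m=\lfloor n/4\rfloor$ and $s=\lceil\sqrt n\rceil$, so that $\operatorname{cond}(H)\le\exp(O(\sqrt n\ln n))$. If*

$$T\le\frac{cn}{\sqrt n+r},$$

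*then Algorithm 2.1 obtains the fraction $\varphi$ of the optimal decrease on $\mathcal P(n,m,s)$ with probability at most $1/n$.*

In linear programming the matrix $D$ is not needed. A *basic solve* is a call whose weights are $0$ on a set $B$ of $m$ indices and $\infty$ elsewhere. It computes $z$ with $Az=u$ and prescribed nonbasic entries, together with $\lambda$ and $A^T\lambda$, where $A_B^T\lambda=v_B$. Products by any simplex tableau and by its transpose are included. Products by $A$ itself are not.

**Corollary 4.2** *Let $n\ge4$ and $m=\lfloor n/4\rfloor$. Consider a randomized algorithm for*

$$\text{Maximize }\mathbf 1^Tz\quad\text{subject to }Az=0,\ z\in\Omega$$

*that accesses the Gaussian matrix $A$ only through $T\ge1$ basic solves. With probability at least $1-n^{-2}$, its output is infeasible or has value $O(T(T+\ln n))$. The optimal value is at least $n/100$ with probability at least $1-e^{-n/20}$.*

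**Proof.** The weights of a basic solve are $1$-separated. Append a basic solve with $u=0$ whose nonbasic entries are those of the output $\hat z$. If $\hat z$ is feasible, this call returns $z=\hat z$, and $\|\hat z\|^2\le\mathbf 1^T\hat z$. The result follows from Theorem 3.1 and Lemma 4.2. $\Box$

**Remark**

The parameter $s$ trades conditioning against the strength of the bound. For $s\ge\sqrt n$, $m=\lfloor n/4\rfloor$ and $r=0$, Theorem 4.1 forces order $n/s$ solves, while (2.5) is $n^{O(n/s)}$. Some grading of $D$ is essential in this construction. If $D$ were a large multiple of the identity, the solve on the interior of the box would give, up to scale and a small error, the orthogonal projection of $\mathbf 1$ on the null space of $A$.

## 5 The case of one regularized solve

In this section $m=\lfloor n/(\ln n)^2\rfloor$, $s=\lceil\sqrt m\rceil$ and $n\to\infty$. We show that the exponent $1/2$ is exact for these problems, and that they become easy when all the variables may be regularized.

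**Theorem 5.1** *Each of the following holds on $\mathcal P(n,m,s)$ with probability tending to one.*

*(a) Any given algorithm that uses $o(\sqrt n/\ln n)$ face solves has $\Psi(\hat x)/\Psi^*\le o(1)$.*

*(b) One solve with $\Theta=I/2$ gives $\hat x\in\Omega$ with $\Psi(\hat x)/\Psi^*\ge1-o(1)$.*

*(c) A deterministic algorithm achieves the conclusion of (b) with $O(\sqrt n)$ face solves, all on the same face.*

**Proof.** Part (a) follows from Theorem 4.1.

For the other parts, let $\Pi$ be the orthogonal projector on the null space of $A$, and put $R=(I+H)^{-1}$. By (2.4), $H_1\Pi=0$ and $H_1\succeq n^3(I-\Pi)$. Since $\|D^{-1}\|\le n^{-3}$, it follows that

$$\|R-\Pi\|\le2n^{-3}. \tag{5.1}$$

By rotation invariance,

$$(I-\Pi)\mathbf 1=\xi\mathbf 1+\sqrt{n\xi(1-\xi)}\,w,$$

where $\xi\in[0,1]$ has mean $m/n$ and $w$ is uniform on the unit sphere of $\mathbf 1^\perp$. With probability tending to one, $\xi\le(\ln n)^{-3/2}$ and $\|w\|_\infty\le3\sqrt{(\ln n)/n}$. Then $\|\Pi\mathbf 1-\mathbf 1\|_\infty=o(1)$.

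Assume this event, and let $x$ be any vector such that

$$\|x+Hx-\mathbf 1\|\le1/n. \tag{5.2}$$

Put $h=x+Hx$, so that $x=Rh$. By (5.1), $\|x-\mathbf 1\|_\infty=o(1)$ and

$$x^THx=h^TR(I-R)h=O(n^{-2}).$$

Hence $\hat x=x/\|x\|_\infty$ belongs to $\Omega$, and $\Psi(\hat x)=-(1-o(1))n$. Since $\Psi^*\ge-n$, it suffices to achieve (5.2). (If $\hat x$ is infeasible, the algorithms output $0$.)

The solve with $\Theta=I/2$ and right-hand side $\mathbf 1/2$ achieves (5.2) with zero residual. This proves (b).

For (c), let the first $m$ variables be free and the others fixed. Let $\Theta$ describe this face and put $\Sigma=2\Theta-I$. The answer to (2.2) with right-hand side $\Sigma y$ satisfies

$$(R+\Theta-I)(x+Hx)=\Theta x-(I-\Theta)Hx=y.$$

So the symmetric matrix $G=(R+\Theta-I)^{-1}$ exists, and one face solve computes $Gy=x+Hx$ together with $x$. It remains to find $y$ such that $\|Gy-\mathbf 1\|\le1/n$.

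Since $\|R+\Theta-I\|\le1$, we have $G^2\succeq I$. To count its large eigenvalues, write $I-\Pi=OO^T$, where $O$ has $m$ orthonormal columns. Let $O_1$ consist of its first $m$ rows and $O_2$ of the rest. Then

$$(\Pi+\Theta-I)^2=\operatorname{diag}(O_1O_1^T,\ I-O_2O_2^T),\qquad O_1^TO_1+O_2^TO_2=I.$$

Thus the eigenvalues of this square that differ from one are squared singular values of $O_1$, each counted twice.

Let $j=\lceil\sqrt n\rceil$. By [13], there are absolute constants $C_1,c_1>0$ such that the least singular value of an $m\times(m-j)$ standard Gaussian matrix is at most $\varepsilon(\sqrt m-\sqrt{m-j-1})$ with probability at most $(C_1\varepsilon)^{j+1}+e^{-c_1m}$. Apply this with $\varepsilon=1/(2C_1)$ to the first $m-j$ columns of $A$.

For every $x$ we have $\|O^Tx\|\ge\|Ax\|/\|A\|$. By (2.6), with probability tending to one, all but $j$ singular values of $O_1$ are therefore at least a constant times $1/\sqrt m$. By (5.1), all but $2j$ eigenvalues of $G^2$ lie in an interval $[1,C_2m]$, with $C_2$ absolute.

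Now apply conjugate gradients to $G^2y=G\mathbf 1$, starting from zero. Each iteration uses two face solves and minimizes $\|Gy-\mathbf 1\|$ over the current Krylov space. As in [1], use the residual polynomial that has one factor $1-\zeta/\zeta_i$ for each eigenvalue $\zeta_i>C_2m$, multiplied by a scaled Chebyshev polynomial for $[1,C_2m]$. The former factors have modulus at most one on that interval. So the residual falls from $\sqrt n$ to $1/n$ in

$$2j+O(\sqrt m\ln n)=O(\sqrt n)$$

iterations. $\Box$

## 6 Conclusions

The results lead to three conclusions about algorithms that use the Hessian only through (2.2).

(a) No rule for leaving faces, combination of direct and iterative inner solvers, or randomization can guarantee a fixed fraction of the optimal decrease with $o(\sqrt n)$ face solves on all strictly convex problems. This limits every adaptive strategy of the kind proposed in [3].

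(b) Fixing or freeing variables can be much weaker than regularizing them. On the problems of Section 5, one fully regularized system does the work of $n^{1/2-o(1)}$ face solves. On those of Corollary 4.1, a bounded number of solves can succeed only if a constant fraction of the variables is regularized.

(c) The quadratic lower bounds rely on ill conditioning. They say nothing about interior point methods, for which $r=n$, and the upper bounds of Section 5 concern only our test problems. We have not determined how large the gap in (b) can be when the condition number is polynomial in $n$.

## References

[1] O. Axelsson and G. Lindskog, "On the rate of convergence of the preconditioned conjugate gradient method", *Numerische Mathematik* 48, (1986) 499-523.

[2] J.-M. Azaïs and M. Wschebor, *Level sets and extrema of random processes and fields*, Wiley, Hoboken, 2009.

[3] R. H. Bielschowsky, A. Friedlander, F. A. M. Gomes, J. M. Martínez and M. Raydan, "An adaptive algorithm for bound constrained quadratic minimization", *Investigación Operativa* 7, (1997) 67-102.

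[4] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, "The gradient complexity of linear regression", *Conference on Learning Theory*, 2020, arXiv:1911.02212.

[5] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces", in *Handbook of the geometry of Banach spaces*, Vol. I, North-Holland, (2001) 317-366.

[6] J. A. De Loera, J. Haddock and L. Rademacher, "The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential", *SIAM Journal on Computing* 49, (2020) 138-169.

[7] M. Dereziński, E. N. Epperly and R. A. Meyer, "The matrix-vector complexity of $Ax=b$", arXiv:2602.04842, 2026.

[8] Y. Disser and N. Mosis, "Wolfe's minimum-norm-point method generalizes the simplex method", arXiv:2611.12680, 2026.

[9] Z. Dostál, "Box constrained quadratic programming with proportioning and projections", *SIAM Journal on Optimization* 7, (1997) 871-887.

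[10] A. Friedlander and J. M. Martínez, "On the maximization of a concave quadratic function with box constraints", *SIAM Journal on Optimization* 4, (1994) 177-192.

[11] S. Janson, *Gaussian Hilbert spaces*, Cambridge University Press, Cambridge, 1997.

[12] J. J. Moré and G. Toraldo, "On the solution of large quadratic programming problems with bound constraints", *SIAM Journal on Optimization* 1, (1991) 93-113.

[13] M. Rudelson and R. Vershynin, "Smallest singular value of a random rectangular matrix", *Communications on Pure and Applied Mathematics* 62, (2009) 1707-1739.

[14] M. Rudelson and R. Vershynin, "Delocalization of eigenvectors of random matrices with independent entries", *Duke Mathematical Journal* 164, (2015) 2507-2538.

[15] I. Schurr and T. Szabó, "Finding the sink takes some time: an almost quadratic lower bound for finding the sink of unique sink oriented cubes", *Discrete and Computational Geometry* 31, (2004) 627-642.

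[16] O. Shamir, "A simple complexity lower bound for solving $Ax=b$", arXiv:2609.10874, 2026.

[17] J. G. Wendel, "A problem in geometric probability", *Mathematica Scandinavica* 11, (1962) 109-111.
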